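# Finding the First Bug in a DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that a DAG on $n$ nodes with $d$ incorrect or missing edges can be repaired with $O(d\log n)$ equivalence queries and requests for hints. Her rate of $O(\log n)$ queries per bug is an average over the repair. We ask what it costs to find the first bug, or the first $k$. For failure probability $\delta$ and $k\le\min\{d,n^{2-\epsilon}\}$, the answer is
$$\Theta\big(k\log n+t\log(2n/t)\big),\qquad t=\min\{d,\ n,\ \log(2d/\delta)\}.$$
A single polynomial-time algorithm, told none of $d$, $k$ and $\delta$, attains this bound for all of them. In particular, for $2\le d\le n^{1-\epsilon}$ and constant $\delta>0$, the first bug costs $\Theta(\log d\cdot\log n)$ queries. If the algorithm is denied either its coins or the intermediate nodes in its hints, the first bug costs $\Theta(d\log n)$, as much as the entire repair.

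## 1 Introduction

In the debugging problem of Angluin [2], we hold a faulty copy of a directed acyclic graph and put questions about paths to a teacher who knows the correct one. Her procedure *Find-Missing* turns a counterexample into a set of missing edges, at $O(\log n)$ queries for each bug it finds. The set may be large, and the procedure may spend a constant fraction of its queries before identifying any member of it. We determine how much of this delay is unavoidable.

The closest earlier work is [2] itself, and we know of no later treatment of this question. Work on path queries, such as [1,7], counts the cost of reconstructing a whole graph. Shapiro's divide-and-query method [11] and binary search in graphs [3,4] do locate a single target, but they search a graph that is already known. Here the route to a bug runs through the unknown graph.

Our search for an intermediate node is a streamlined form of Angluin's search with critical nodes. Random descent in a recursion tree is also an old device, see Knuth [8]. It is known that randomness can help exponentially in search problems [10]; Fleming et al. [5] study such problems, including one about dense linear orders. Our contributions are a schedule that is optimal at every failure probability at once, including zero, and the matching lower bounds. The latter show that the depth of the descent and the cost of binary search must multiply.

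## 2 Formulation of the problem of the first $k$ bugs

Let $V$ be a set of $n\ge2$ nodes. The algorithm is given a DAG $G_0$ on $V$, and the teacher holds a DAG $G_*$ on $V$. We write $x\rightsquigarrow y$ in $G$ if $G$ has a path, possibly empty, from $x$ to $y$. We abbreviate "$x\rightsquigarrow y$ in $G_*$" to $x\preceq y$, and write $x\prec y$ if also $x\ne y$. Logarithms are to base 2. The queries are those of [2].

1. An *equivalence query* names a DAG $H$. The reply is "yes" if $H$ and $G_*$ have the same reachability relation. Otherwise it is a pair on which the relations differ.
2. A *request for a hint* names a pair $(x,y)$ of distinct nodes. The reply is "no path" if $x\not\preceq y$, "edge" if $(x,y)$ is an edge of $G_*$, and otherwise some $z$ with $x\prec z\prec y$.

The graph $G_*$ is fixed before the run. The teacher may choose among legal replies using everything that has happened so far.

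An edge $(x,y)$ of $G_0$ is *incorrect* if $x\not\preceq y$. Let $C$ be $G_0$ without its incorrect edges. An edge $(x,y)$ of $G_*$ is *missing* if $x\not\rightsquigarrow y$ in $C$. A *bug* is an incorrect or missing edge. Throughout, $d$ is an upper bound on the number of bugs, with $1\le d\le n^2$, and $D=\min\{d,n\}$.

An algorithm may *report* pairs as it runs. It *reaches level $k$* when its first $k$ reports are distinct bugs, or when an equivalence query is answered "yes". Let $Q(n,d,k,\delta)$ be the least $T$ such that some algorithm reaches level $k$ within $T$ queries, with probability at least $1-\delta$, for every instance with at most $d$ bugs and every teacher. This algorithm may know all the parameters and use unlimited time. For $0\le\delta\le1/2$ put
$$t=\min\{D,\ \log(2d/\delta)\},$$
so that $t=D$ when $\delta=0$.

**Theorem 1** *Fix $0<\epsilon\le1$. For all sufficiently large $n$, all $0\le\delta\le1/2$ and all $1\le k\le\min\{d,n^{2-\epsilon}\}$,*
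$$Q(n,d,k,\delta)=\Theta\big(k\log n+t\log(2n/t)\big),$$
*with constants depending only on $\epsilon$.*

The upper bound is Theorem 4. The lower bound follows from Lemma 7 and Theorem 10.

## 3 An impatient customer

Angluin illustrates her problem with a usurper who sells ancestry information from a faulty genealogy and buys corrections from the high priest. Suppose that one customer, wrongly told that $x$ was not an ancestor of $y$, refuses to leave until shown a particular faulty or omitted record.

The priest names an intermediate ancestor $z$. If the usurper's records connect neither $x$ to $z$ nor $z$ to $y$, he now has two discrepancies to explain. Either may divide again. If he pursues them by a fixed rule, some genealogy will keep them dividing until there are about $d$ of them. If he tosses a coin, then half the time he picks the side with fewer omissions, and about $\log d$ divisions suffice. Unfortunately, each new name brings new relatives, and he must search among them before he can force the next division.

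## 4 The debugging algorithm

The algorithm maintains a DAG $G$, initially $G_0$. It deletes only incorrect edges and adds only edges of $G_*$, so $G$ always contains $C$. For a node or set of nodes $S$, let $R(S)$ be the set of nodes reachable from $S$ in the current $G$, and $P(S)$ the set of nodes that reach $S$.

### 4.1 Gaps, sizes and weights

A *gap* is a record $g=(a,b,U,W)$, consisting of two nodes and two sets of nodes, such that:

1. $a\prec b$, but $a\not\rightsquigarrow b$ in $G$;
2. no $u\in U$ satisfies $u\prec b$, and no $w\in W$ satisfies $a\prec w$.

Deleting edges from $G$ preserves both conditions. To *narrow* a gap is to replace $(a,b)$ by a pair $(a',b')$ that satisfies condition 1 and has $a\preceq a'$ and $b'\preceq b$. This preserves condition 2. Define
$$A(g)=R(a)-R(U),\qquad B(g)=P(b)-P(W).$$
The *size* of $g$ is $|g|=|A(g)|+|B(g)|$. Its *weight* is the largest number of missing edges on any path from $a$ to $b$ in $G_*$. The algorithm can compute sizes. Weights appear only in the analysis.

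**Lemma 2** *Every gap has weight between $1$ and $D$. If*
$$a\preceq a_1\prec b_1\preceq a_2\prec b_2\preceq\cdots\preceq a_q\prec b_q\preceq b,$$
*then gaps with endpoints $(a_i,b_i)$ have total weight at most that of a gap with endpoints $(a,b)$.*

If a path from $a$ to $b$ in $G_*$ had no missing edge, then $a\rightsquigarrow b$ in $C$, and hence in $G$. A path has at most $\min\{d,n-1\}$ missing edges. Finally, since $G_*$ is acyclic, paths from $a_i$ to $b_i$ can be joined into a single path from $a$ to $b$ that repeats no edge. Q.E.D.

### 4.2 The subprocedures

We use two procedures from Section 4.2 of [2].

**The procedure *Remove-Incorrect*$(u,v)$.** Given that $u\rightsquigarrow v$ in $G$ and $u\not\preceq v$, it deletes one incorrect edge from $G$. It finds the edge by binary search along a path, with at most $\lceil\log n\rceil$ requests. We have it report this edge.

**The procedure *Add-Edges*$(E)$.** Given a set $E$ of edges of $G_*$, it inserts them into $G$ and keeps $G$ acyclic. Before inserting $(u,v)$, it calls *Remove-Incorrect*$(v,u)$ for as long as $v\rightsquigarrow u$ in $G$. It makes no other queries.

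**The procedure *Refine*$(g)$.** This is described in Section 5, where we prove the following.

**Lemma 3** *Refine runs in polynomial time. It may narrow $g$ and enlarge $U$ and $W$, and $g$ remains a gap. It ends with one of three outcomes:*

- *deletion: it has made one call to Remove-Incorrect;*
- *edge: the current pair $(a,b)$ is an edge of $G_*$;*
- *split: it has a node $z$ such that $(a,z,U,W)$ and $(z,b,U,W)$ are both gaps.*

*Apart from the call in the first outcome, it makes $O(\log(2+|g|))$ requests, where $|g|$ is the size on entry.*

### 4.3 The main procedure

Gaps are kept on stacks, and those on stacks are called *live*. Separately, the live gaps are kept in a left-to-right list.

Staying with one stack makes the weight fall quickly. Having many stacks lets us choose a gap of small size. The function
$$w(q)=\left\lceil\frac{q^2}{1024\,n}\right\rceil$$
balances these two aims when $q$ gaps are live.

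**The procedure *Quick-Debug*$(G_0)$**

1. Set $G=G_0$.
2. Ask an equivalence query for $G$, and halt on "yes". If the counterexample $(x,y)$ has $x\rightsquigarrow y$ in $G$, call *Remove-Incorrect*$(x,y)$ and repeat this step.
3. Otherwise begin a *phase*, with $E=\emptyset$ and one stack holding the gap $(x,y,\emptyset,\emptyset)$.
4. While there are live gaps, say $g_i=(a_i,b_i,U_i,W_i)$ for $i=1,\dots,q$ from left to right, do the following.

   (a) For all $i<j$, put $a_j$ into $U_i$ and $b_i$ into $W_j$.

   (b) While there are fewer than $w(q)$ stacks, move a gap that is not on top of its stack to a new stack.

   (c) Among the top gaps choose one, $g$, of least size. Call *Refine*$(g)$.

   (d) On a deletion, leave $g$ in place. On an edge, report $(a,b)$, put it into $E$, and pop $g$, discarding its stack if it becomes empty. On a split, replace $g$ by its two halves. In the list, $(a,z)$ goes to the left of $(z,b)$. On the stack, a fair coin decides which goes on top.
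5. Call *Add-Edges*$(E)$ and return to step 2.

**Theorem 4** *Quick-Debug always halts in polynomial time with a DAG having the reachability relation of $G_*$, and its reports are distinct bugs. For every $k\ge1$ and $0\le\delta\le1/2$, it reaches level $k$ within*
$$O\big(k\log n+t\log(2n/t)\big)$$
*queries with probability at least $1-\delta$. The bound for $\delta=0$ holds for every outcome of the coins.*

Taking $k=d+1$ recovers Angluin's $O(d\log n)$ bound for the whole repair. Fixing the coins gives a deterministic algorithm with the bound for $\delta=0$.

### 4.4 Analysis of the main procedure

We first check correctness. Narrowing and splitting keep the live and popped gaps of a phase in a chain between $x$ and $y$, as in Lemma 2. Thus $q\le D$ and $w(q)\le q$, so step 4(b) can be carried out. For $i<j$ we have $b_i\preceq a_j$, so step 4(a) preserves condition 2. During step 4 the graph $G$ only loses edges, so live gaps remain gaps.

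An edge reported in step 4(d) has no corresponding path in $G$, and therefore none in $C$. It is thus missing. It differs from the other edges reported in its phase by the chain property, and from those of earlier phases because they are already in $G$. Incorrect edges are deleted when reported and never return. Hence all reports are distinct bugs. A phase has fewer than $D$ splits, and every counterexample leads to a report before the next equivalence query. The algorithm therefore halts in polynomial time, and it halts only on "yes".

Consider a moment during a phase, before the $k$th report. Let $s$ be the number of splits in the run so far, $s_0$ the number in earlier phases, and $f$ the number of pops in this phase. A completed phase has one more pop than it has splits, so $s_0+f<k$. Consequently,
$$q=1+(s-s_0)-f>s+1-k.\tag{1}$$

**Lemma 5** *With probability at least $1-\delta$, at most $16k+32t$ splits occur before level $k$ is reached.*

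Since $q\le D$, inequality (1) gives $s<k+D$ with certainty. This settles the case $t=D$, so assume $t=\log(2d/\delta)$.

Call a split *lucky* if the half of smaller weight goes on top, where ties count the left half as smaller. Which half is smaller is determined before the coin is tossed. The indicators of luck are therefore independent fair bits, and we extend their sequence with further fair bits if the run ends. We show that a run which has not reached level $k$ has had few lucky splits.

At each lucky split, *mark* the lower half. Erase the mark when that gap becomes a top gap. A marked gap has weight at least the total weight above it on its stack. Indeed, this holds when the mark is made, the marked gap is not narrowed, and by Lemma 2 the weight above it never increases. Every top gap has weight at least 1, so a stack with $j$ marks has total weight at least $2^j$. All live gaps together have weight at most $D$. By concavity, $p$ stacks carry at most $p\log(D/p)$ marks.

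Let $\bar q$ be the largest number of live gaps so far in this phase, and let $\bar w=w(\bar q)$. Then $\bar q\le\min\{s+1,n\}$, and the present number $p$ of stacks is at most $\bar w$. Only a pop can destroy a stack, so this phase has made at most $\bar w+f$ moves in step 4(b). Marks are erased only by pops and moves, at most one each. The number of lucky splits in the whole run is therefore at most
$$s_0+2f+\bar w+p\log(D/p)\ \le\ 2k+\bar w+p\log(D/p).$$

If $\bar w=1$, the last two terms sum to at most $\log(2D)$. If $\bar w\ge2$, put $v=\bar q^{\,2}/(512n)$, so that $p\le\bar w\le v\le n/512$. The function $x\log(n/x)$ increases for $x\le n/e$, and $\log y\le2\sqrt y$ for all $y>0$. Hence
$$\bar w+p\log(D/p)\le v\log(2n/v)\le2\sqrt{2nv}=\bar q/8\le s/4 .$$
In either case, at most $2k+\log(2D)+s/4$ of the first $s$ splits are lucky.

For $s=\lfloor16k+32t\rfloor+1$, this quantity is at most $3s/8$. Hoeffding's inequality [6] says that $s$ fair bits have sum at most $(1/2-\eta)s$ with probability at most $e^{-2\eta^2s}$. So the probability that $s$ splits precede level $k$ is at most $e^{-s/32}\le e^{-t}\le\delta$. Q.E.D.

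We now finish the proof of Theorem 4 by counting the queries made up to level $k$. At most $k$ are equivalence queries. Each call to *Remove-Incorrect*, and each call to *Refine* that does not split, costs $O(\log n)$ and yields a report. These calls cost $O(k\log n)$ in all, as do the first $k$ splits.

After step 4(a), the sets $A(g_i)$ are pairwise disjoint: for $i<j$, the set $A(g_i)$ avoids $R(a_j)$, which contains $A(g_j)$. The sets $B(g_i)$ are pairwise disjoint for the symmetric reason. The sizes thus sum to at most $2n$, and the gap chosen in step 4(c) has
$$|g|\le 2n/w(q)\le2048\,(n/q)^2.$$
By Lemma 3, a split costs $O(\log(2n/q))$. By (1), the call that makes split number $k+i$ begins with $i<q\le n$, so it costs $O(\log(2n/i))$.

The terms with $i\le t$ sum to $O(t\log(2n/t))$. Each later term is $O(\log(2n/t))$, and in the event of Lemma 5 there are $O(k+t)$ of them. The stated bound follows. Q.E.D.

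## 5 The *Refine* procedure

### 5.1 Description

Write $A$ and $B$ for the current values of $A(g)$ and $B(g)$. Suppose $a\in A$. Among the nodes $c\in A$ with $|R(c)\cap A|>|A|/2$, call one that minimizes $|R(c)\cap A|$ *critical for $A$*. Such a node exists because $a$ satisfies the inequality. Define *critical for $B$* in the same way, using $P$.

These are essentially the critical nodes of [2]. The sets $U$ and $W$ replace Angluin's record of why each node was discarded, and they also allow one gap to discard nodes on behalf of another. Below, a request on two equal nodes is skipped and treated as confirming a path.

**The procedure *Refine*$(g)$**

1. If $a\in R(u)$ for some $u\in U$, call *Remove-Incorrect*$(u,a)$ and return "deletion". If $b\in P(w)$ for some $w\in W$, call *Remove-Incorrect*$(b,w)$ and return "deletion".
2. Let $c$ be critical for $A$. Request $(a,c)$; on "no path", call *Remove-Incorrect*$(a,c)$ and return "deletion". Request $(c,b)$; on "no path", put $c$ into $U$ and go to step 1. Otherwise set $a=c$.
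3. Let $c'$ be critical for $B$. Request $(c',b)$; on "no path", call *Remove-Incorrect*$(c',b)$ and return "deletion". Request $(a,c')$; on "no path", put $c'$ into $W$ and go to step 1. Otherwise set $b=c'$.
4. The last request was for the current pair $(a,b)$. If its reply was "edge", return "edge". Otherwise the reply was a node $z$. If $a\rightsquigarrow z$ in $G$, set $a=z$ and go to step 1. If $z\rightsquigarrow b$ in $G$, set $b=z$ and go to step 1. Otherwise return "split" with $z$.

### 5.2 Proof of Lemma 3

Whenever $a$ is replaced by a node $a'$, we know that $a\preceq a'\preceq b$ and that $a\rightsquigarrow a'$ in $G$. Hence $a'\not\rightsquigarrow b$ in $G$, and the change is a narrowing. Changes to $b$ are symmetric. A node enters $U$ or $W$ only after a reply that establishes condition 2 for it. Thus $g$ remains a gap.

In step 1, $u\preceq a$ would imply $u\prec b$, and $b\preceq w$ would imply $a\prec w$. Both are excluded by condition 2, so the calls to *Remove-Incorrect* there are valid. The calls in steps 2 and 3 are justified by the replies. The outcomes in step 4 have the required properties by the tests just made.

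Neither $A$ nor $B$ grows before the final deletion, if there is one. We claim that each return to step 1 at least halves one of them. This is immediate when $c$ enters $U$ or $c'$ enters $W$.

Suppose instead that step 4 sets $a=z$, and let $A_0$ be the set for which $c$ was chosen in this pass. If $z\in R(U)$, the new $A$ is empty. Otherwise $z\in A_0$ and the new $A$ is $R(z)\cap A_0$. Since $z\in R(c)$, $z\ne c$ and $G$ is acyclic, this is a proper subset of $R(c)\cap A_0$. By the minimality of $c$, it has at most $|A_0|/2$ elements. The case $b=z$ is symmetric.

If either set is empty, the procedure returns at step 1. So $O(\log(2+|g|))$ passes get beyond that step. Each takes polynomial time and makes at most four requests outside *Remove-Incorrect*. Q.E.D.

## 6 Lower bounds

In each construction we fix $G_0$, choose $G_*\supseteq G_0$ at random, and specify a teacher. By averaging over the algorithm's coins [12], it suffices to bound the success probability of a deterministic algorithm $\mathcal A$ that stops after at most $T$ queries. We assume that $n$ is sufficiently large.

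### 6.1 Eliminating equivalence queries

Each construction has $r$ known *tests* $(\Pi_i,y_i)$. Here $\Pi_i$ is a path of $L$ nodes in $G_0$, and the nodes of $\Pi_i$ that reach $y_i$ in $G_*$ are exactly the first $e_i$, for some unknown $1\le e_i\le L$.

**Lemma 6** *There is a deterministic algorithm $\mathcal A'$ that makes at most $T'=2T+2r+1$ requests and no equivalence queries, and does one of the following.*

1. *It determines all of $e_1,\dots,e_r$.*
2. *It simulates a complete legal run of $\mathcal A$ in which no equivalence query is answered "yes", and then requests the first pair reported by $\mathcal A$, if any.*

The algorithm $\mathcal A'$ passes on the requests of $\mathcal A$ and answers each equivalence query $H$ itself. If some edge of $G_0$ has no corresponding path in $H$, that edge is a counterexample. Otherwise the nodes of $\Pi_i$ that reach $y_i$ in $H$ form a prefix, say of length $h_i$.

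Consider $i=1,\dots,r$ in turn, stopping at the first counterexample. If $e_i$ has been determined and differs from $h_i$, a counterexample is available without a request. If $e_i$ has not been determined, request the pairs formed by nodes $h_i$ and $h_i+1$ of $\Pi_i$ with $y_i$, omitting a node that does not exist. This either gives a counterexample or determines that $e_i=h_i$. Once all $r$ values are determined, $\mathcal A'$ stops.

At most two requests are spent on each counterexample and two on each determined value. Q.E.D.

The simulation uses only whether a reply is "no path". The teacher can perform it privately, so it defines a legal teacher for $\mathcal A$.

We also use the following union bound. Suppose that some variables are independent and uniform over $L$ values each, and that an experiment has at most $K$ possible transcripts. If each transcript specifies values for some $r$ of the variables, then
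$$\Pr[\text{the values specified by the actual transcript are all correct}]\le KL^{-r}.\tag{2}$$

### 6.2 The cost of $k$ bugs

This is the construction of Section 6.2 of [2], analyzed for randomized algorithms.

**Lemma 7** *For fixed $0<\epsilon\le1$ and $k\le\min\{d,n^{2-\epsilon}\}$, we have $Q(n,d,k,1/2)=\Omega(k\log n)$.*

Let $L=\lfloor n^\epsilon/8\rfloor$. Let $G_0$ consist of $\lfloor n/(2L)\rfloor$ disjoint paths of $L$ nodes, with the remaining nodes isolated. There are at least $n^{2-\epsilon}$ pairs consisting of a path and an isolated node. Take $r=k$ distinct such pairs as the tests. Choose the $e_i$ independently and uniformly, and form $G_*$ by adding an edge from node $e_i$ of $\Pi_i$ to $y_i$ for each $i$.

When a request $(a,b)$ needs an intermediate node, the teacher gives the successor of $a$ on its path. Each request then has at most three possible replies. If $\mathcal A$ reaches level $k$, the transcript of $\mathcal A'$ specifies every $e_i$ correctly. By (2), this has probability at most $3^{2T+2k+1}L^{-k}$. It is at least $1/2$ only if $T=\Omega(k\log n)$. Q.E.D.

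### 6.3 A chain of hidden rails

For an integer $1\le r\le2^{-32}n$, set $L=\lfloor\sqrt{n/r}\rfloor\ge2^{16}$, and suppose that
$$T\le (r\log L)/16.\tag{3}$$
It follows that
$$2T'\le r\log L\qquad\text{and}\qquad 4^{T'}L^{-r}\le4\,(16L^{-3/4})^r\le1/64.\tag{4}$$

A *rail* is a path whose nodes have positions $-(L-1),\dots,L-1$. Position 0 is its *center*. The graph $G_0$ consists of $\lfloor n/(2L)\rfloor$ disjoint rails, with any remaining nodes isolated. Each rail has two secret *ports*: an *entry* at a position at most 0, and an *exit* at a position at least 0. All ports are chosen independently and uniformly.

A sequence of distinct rails defines a *chain graph*, obtained from $G_0$ by adding an edge from the exit of each rail to the entry of the next. The added edges are exactly the bugs. If $a$ and $b$ lie on different rails of the sequence, with the rail of $a$ earlier, then $a$ reaches $b$ exactly when $a$ is not past its exit and $b$ is not before its entry.

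Fix $r+1$ *public* rails $\rho_0,\dots,\rho_r$. The number $M$ of other rails satisfies $M\ge rL/2-r-2$. Between each two successive public rails, imagine an infinite binary tree whose vertices, called *slots*, are arranged in in-order. A *shape* is a finite set $F$ of slots closed under taking parents.

Given a shape $F$, assign distinct nonpublic rails to its slots uniformly at random. Let $G_*$ be the chain graph of the public and assigned rails in the resulting order. It has $r+|F|$ bugs. For test $i$, take $\Pi_i$ to be positions $0,\dots,L-1$ of $\rho_{i-1}$ and $y_i$ to be the center of $\rho_i$.

The teacher keeps a set of *exposed* rails, initially the public ones. When a request $(a,b)$ needs an intermediate node, he uses the first applicable rule.

1. If $a$ and $b$ share a rail, or $a$ is not an exit, give the successor of $a$ on its rail.
2. If $b$ is not an entry, give the predecessor of $b$ on its rail.
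3. If an exposed rail lies strictly between their rails, give the center of the first such rail.
4. Expose the rail between them whose slot has least depth, taking the leftmost in a tie, and give its center.

Each rule gives a legal hint. The interaction of $\mathcal A'$ with this teacher is the *real game*.

### 6.4 A teacher who postpones every edge

In the *ideal game* the ports are chosen as before, but there is no shape. A rail is *fresh* if it is unexposed and no request has mentioned any of its nodes. The teacher answers as above for the chain graph of the currently exposed rails, with one exception. When he would answer "edge" for two different rails, he instead chooses a fresh rail uniformly, exposes it between them, and gives its center. Call this a *split*.

Stop the game if $r$ splits occur or $\mathcal A'$ determines all $r$ test values. By (4), fresh rails do not run out before then. Call a transcript *quiet* if neither event occurs.

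**Lemma 8** *The ideal game has a quiet transcript with probability at least $63/64$.*

Fix the random numbers used to choose fresh rails, which are independent of the ports. Given the past, a request on two different exposed rails has at most four possible replies: "no path", the successor of $a$, the predecessor of $b$, or one particular center. Every other request has only one possible reply. There are thus at most $4^{T'}$ transcripts.

Say that the exit of an exposed rail and the entry of the next exposed rail *face* that consecutive pair. Each port faces at most one pair, and a split identifies both ports facing the pair that is split. Moreover, every consecutive pair is faced by a port that no earlier split has identified. This is true initially, and it is preserved because each of the two pairs created by a split is faced by a port of the new rail.

So $r$ splits identify at least $r$ distinct ports. The $r$ test values also identify $r$ ports. By (2) and (4), a transcript that is not quiet occurs with probability at most $1/64$. Q.E.D.

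In an ideal transcript $\tau$, assign slots to the exposed rails as follows. The slots between two consecutive exposed rails form one complete subtree, and a rail exposed between them takes its root. The slots used form a shape $F_\tau$. If $\tau$ is quiet, then $|F_\tau|<r$.

**Lemma 9** *Fix the ports and a shape $F$ with $N$ slots, where $M-N>2T'$. If $\tau$ is quiet and $F_\tau\subseteq F$, then*
$$\Pr_{\rm real}[\tau]\ \ge\ \Big(1-\frac{2T'}{M-N}\Big)^N\Pr_{\rm ideal}[\tau].$$
*Whenever the real game produces such a transcript, $\mathcal A$ fails to reach level 1.*

We may assume that $\tau$ has positive ideal probability. Let it have $s$ splits. Call a rail *spoiled* if a request in $\tau$ mentions it while it is unexposed. There are $X\le2T'$ spoiled rails, and none is ever exposed. After $j$ splits at least $M-j-X$ rails are fresh, so
$$\Pr_{\rm ideal}[\tau]\le\prod_{j=0}^{s-1}\frac1{M-j-X}.$$

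Suppose that the real assignment gives the slots of $F_\tau$ the rails that $\tau$ exposes there, and gives no slot a spoiled rail. Then the real game follows $\tau$, by induction on the requests. Spoiled rails are disconnected from all others in both games. Reachability between exposed rails depends only on their order and ports. At a split, the required slot belongs to $F$, so rule 4 exposes the same rail. Therefore
$$\Pr_{\rm real}[\tau]\ge\prod_{j=0}^{s-1}\frac1{M-j}\ \prod_{j=s}^{N-1}\frac{M-j-X}{M-j}.$$
The ratio of the two probabilities is at least $\prod_{j<N}\big(1-X/(M-j)\big)$, which gives the inequality.

In a quiet transcript, no equivalence query of $\mathcal A$ is answered "yes", and no request on two different rails is answered "edge". The latter applies to the final request of $\mathcal A'$. Hence the first report of $\mathcal A$, if there is one, is not a bug. Q.E.D.

### 6.5 The cost of the first bug

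**Theorem 10** *For $0\le\delta\le1/2$, we have $Q(n,d,1,\delta)=\Omega(t\log(2n/t))$.*

We use two choices of shape. If either prescription below gives $r=0$, the bound claimed for it is just $\Omega(\log n)$, which follows from Lemma 7 with $k=1$.

*Complete trees.* Let $r=\lfloor\frac12\log\min\{d,n^{1/4}\}\rfloor$, and let $F$ consist of the top $r$ levels of every tree. The number of bugs is
$$r+N=r2^r\le\min\{d,n^{1/4}\}.$$
Every quiet $\tau$ has $F_\tau\subseteq F$. Under (3) we have $T'=O(\log^2n)$, while $M=\Omega(\sqrt n)$, so the factor in Lemma 9 tends to 1. Summing over quiet transcripts and averaging over the ports, Lemma 8 shows that $\mathcal A$ fails with probability greater than $1/2$. A successful algorithm must therefore violate (3). Since $d\le n^2$,
$$Q(n,d,1,\delta)=\Omega(\log(2d)\log n).\tag{5}$$

*Random trees.* Put $u=\min\{D,\log(1/\delta)\}$ and $r=\lfloor2^{-32}u\rfloor$. Choose $F$ uniformly from the shapes with exactly $r$ slots, so that there are $2r\le d$ bugs. There are at most $8^r$ such shapes, since a breadth-first description needs one bit for each of the $r$ roots and two for each chosen slot. Every quiet $F_\tau$ is contained in at least one of them.

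Now $M-r\ge rL/4$, so under (3) the factor in Lemma 9 is at least $(1-4(\log L)/L)^r\ge2^{-r}$. The failure probability is then at least
$$\tfrac{63}{64}\,8^{-r}\,2^{-r}>32^{-r}\ge\delta .$$
Again a successful algorithm must violate (3), and so
$$Q(n,d,1,\delta)=\Omega(u\log(2n/u)).\tag{6}$$

Finally, $1\le u\le t\le u+\log(2d)$, whence
$$t\log(2n/t)\le u\log(2n/u)+\log(2d)\log(2n).$$
The theorem follows from (5) and (6). Q.E.D.

Reaching level $k$ entails reaching level 1, so Theorem 1 is now proved.

## 7 Doing without hints

A *path query* is answered like a request for a hint, except that the word "path" replaces the intermediate node. Part (a) below is a variant of the standard halving algorithm, see [9].

**Theorem 11** *Suppose that only path queries and equivalence queries are available.*

*(a) A deterministic algorithm with unlimited time, not told $d$, completes the repair with $O(d\log n)$ queries.*

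*(b) Every randomized algorithm needs $\Omega(D\log(2n/D))$ queries to reach level 1 with probability $1/2$.*

For (a), note that $C$ together with the missing edges is a DAG with the correct reachability relation, and it differs from $G_0$ in at most $d$ edges. For $j=1,2,4,\dots$, take as candidates the at most $(n^2+1)^j$ DAGs within $j$ edge changes of $G_0$.

If some pair is joined by a path in between one third and two thirds of the surviving candidates, inclusive, ask a path query for it. Otherwise consider the pairs joined in more than two thirds of them. Any two such pairs are joined simultaneously in more than one third of the candidates. It follows that these pairs form a transitive and antisymmetric relation, and we propose its DAG in an equivalence query.

Each reply, unless it is "yes", contradicts the reachability relation of at least a third of the candidates, which we discard. After $O(j\log n)$ queries we either finish or run out of candidates, and we cannot run out once $j\ge d$. The total is $O(d\log n)$.

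For (b), let $r=\lfloor2^{-32}D\rfloor$. If $r=0$, apply Lemma 7. Otherwise take $L$ as in Section 6.3 and assume (3). Let $G_0$ have disjoint paths $\Pi_1,\dots,\Pi_r$ of $L$ nodes, isolated nodes $y_1,\dots,y_r$, and a set $Z$ of at least $n/2$ further isolated nodes. Choose the $e_i$ independently and uniformly, and choose distinct $z_1,\dots,z_r\in Z$ uniformly. Form $G_*$ by adding edges from node $e_i$ of $\Pi_i$ to $z_i$ and from $z_i$ to $y_i$. These $2r$ edges are the bugs.

First run $\mathcal A'$ answering "no path" to every query that mentions a node of $Z$, and answering the others truthfully. This run depends only on the $e_i$ and has at most $2^{T'}$ transcripts. By (2) and (4), it determines all the $e_i$ with probability at most $1/64$.

One of its replies is false only if the query pairs some $z_i$ with $y_i$ or with a node of $\Pi_i$. For fixed $e_1,\dots,e_r$, each query does so with probability at most $2/n$. The true run therefore differs from this one with probability at most $2T'/n\le rL/n\le2^{-16}$.

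Outside these two events, $\mathcal A$ receives no "yes", and the final query of $\mathcal A'$ shows that its first report is not a bug. A successful algorithm must therefore violate (3), which gives (b). Q.E.D.

## 8 Comments

For $2\le d\le n^{1-\epsilon}$, the number of queries needed for the first bug is as follows.

| | path queries | hints |
|---|---|---|
| deterministic | $\Theta(d\log n)$ | $\Theta(d\log n)$ |
| randomized, constant error | $\Theta(d\log n)$ | $\Theta(\log d\cdot\log n)$ |

By Lemma 7 and Theorem 11(a), the whole repair takes $\Theta(d\log n)$ queries in all four settings. The total query count thus shows no benefit from either hints or coins. Their benefit appears in the wait for the first bug, and only when both are present.

The graphs of Section 6.3 have no incorrect edges and have in-degree and out-degree at most two. Theorem 10 therefore holds even for genealogies in which nobody has more than two parents and every error is an omission.

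We do not know whether Theorem 11(b) is tight for $d$ just below $n$.
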